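# Dimension-Free Control of Exposure Bias by Robust Denoising and Anchored Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion denoiser is trained on noisy data but is run on its own outputs. Known guarantees for unrestricted networks handle this mismatch only when the error summed over all $d$ coordinates is small. Wang et al. (2025) proposed Distributionally Robust Optimization (DRO) as a remedy. We prove that a KL-penalized form of their objective controls the mismatch when training is only accurate *per coordinate*, provided that the sampler is changed.

Take any data distribution of finite variance, and any measurable denoiser and adversary whose duality gap is at most $\delta d$. Run a Langevin chain at one noise level, starting from an adversarial example that we call the anchor. Over a bounded time, the squared error of the denoiser on the chain's own iterates is $O((\delta+h)d)$, where $h$ is the step size. At most noise levels, the output is also locally indistinguishable from smoothed data, in Fisher information, even given the anchor. For finite mixtures of log-Sobolev distributions with means of norm $O(\sqrt d)$, finitely many anchors give Wasserstein error $\varepsilon\sqrt d$. The required $\delta$ and the number of steps do not depend on $d$, although they depend exponentially on a power of $1/\varepsilon$.

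Neither ingredient can simply be dropped. With the ordinary loss, the chain can diverge at vanishing error per coordinate. With the exact robust denoisers, DDPM and DDIM over a fixed noise range fail on a high-dimensional log-Sobolev distribution, however many steps they take.

## 1 Introduction

Diffusion models generate data by applying a learned denoiser many times (Ho et al., 2020; Song et al., 2021). In training, its input is a data point plus Gaussian noise. In sampling, its input contains its own earlier mistakes. The damage caused by this mismatch is called *exposure bias* (Ning et al., 2023).

The standard theory seems to leave no room for such damage. By Girsanov's theorem, the KL divergence from the true process to the learned one is bounded by the excess training loss (Chen et al., 2023). However, that loss is a sum over $d$ coordinates. If each coordinate contributes even a small constant, the two processes can be almost mutually singular. The sampler may then spend all its time at inputs on which the training loss says nothing. This is the regime studied here.

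Wang et al. (2025) proposed to train against the worst distribution of noisy inputs in a KL neighborhood, keeping the clean data fixed. They report better samples from an adversarial surrogate of this objective. Their guarantee (their Proposition 5) assumes that the worst-case loss at every step is at most the radius of the neighborhood. They do not show that any denoiser meets this condition. It is therefore open whether nearly solving a DRO problem says anything about the generated distribution.

We show that it does, for a suitable sampler. The optimal robust denoiser is biased as an estimator of the data score. But it gives the *exact* score of the optimal adversary's distribution, so a Langevin chain started from that distribution has no mismatch at all. The duality gap of the game then bounds the mismatch created by imperfect training. Our contributions are as follows.

- We characterize the equilibrium of the robust denoising game for every data distribution of finite variance (Theorem 1).
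- We prove that a small duality gap per coordinate controls the error of the anchored chain on its own iterates (Theorem 2) and the law that it generates (Theorem 3). The constants are dimension-free, and neither the data nor the network is assumed smooth. This gives a Wasserstein guarantee for mixtures of log-Sobolev distributions (Corollary 1).
- We construct log-Sobolev data on which the same robust denoisers make reverse diffusion fail. On these data, accurate deterministic teachers that respect the data's symmetries cannot be distilled robustly either (Theorem 4).

## 2 Related Work

**Error propagation in diffusion models.** Ning et al. (2023) and Li and van der Schaar (2024) propose training corrections for exposure bias. For general data, Chen et al. (2023) and Benton et al. (2024) bound the sampling error by the total squared score error. Giapitzakis et al. (2026) remove the dependence on the time horizon from the leading term under a Poincaré inequality. The resulting total variation bounds are vacuous when the squared error is of order $d$.

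Wasserstein analyses can allow errors of that order. They assume regularity of the learned score (Kwon et al., 2022), or accuracy along the sampler's own iterates (Gao et al., 2025). Zhou (2026) shows that small score error alone does not give Wasserstein convergence.

The closest argument to ours is that of Yang and Wibisono (2022). For smooth log-Sobolev targets, they assume an exponential moment bound on the score error and transfer it to the sampler by a change of measure. We use that idea, but derive the required bound from a training objective, for arbitrary data.

**Robust estimation.** The link between KL robustness and exponential losses is classical (Whittle, 1990). Levy and Nikoukhah (2004) solve KL-robust least squares for a Gaussian nominal model, and Merhav (2011) studies optimality conditions for exponential losses. Our solution is a Moreau envelope (Moreau, 1965). Proximal descriptions of ordinary posterior means go back to Gribonval (2011).

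**Langevin sampling from data.** Saremi and Hyvärinen (2019) sample at a single noise level. Koehler and Vuong (2024) and Koehler et al. (2025) show that initialization at data handles mixtures when the total score error is small. We follow Balasubramanian et al. (2022) in using relative Fisher information and a random stopping time to measure local convergence. The passage from Fisher information to a reweighted mixture is also known; see Niles-Weed (2026).

## 3 Preliminary

**Denoising.** Let $X\sim\mu$ on $\mathbb R^d$ have finite variance $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$. Let $q$ be the law of $(X,Y)$, where $Y=X+\sigma Z$ and $Z$ is an independent standard Gaussian. A denoiser is a Borel map $D:\mathbb R^d\to\mathbb R^d$. In DDPM notation, $Y=x_t/\sqrt{\bar\alpha_t}$ and $\sigma^2=(1-\bar\alpha_t)/\bar\alpha_t$. The noise prediction loss is then $|D(Y)-X|^2/\sigma^2$.

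**Distances.** We write $|\cdot|$ for the Euclidean norm, $\|V\|=(\mathbb E|V|^2)^{1/2}$, and $\mathsf W_2$ for the quadratic Wasserstein distance. For probability measures $\alpha,\beta$, put
$$\alpha_t=\alpha*\mathcal N(0,tI),\qquad J(\alpha)=\mathbb E_\alpha|\nabla\log\alpha|^2,\qquad I(\alpha\|\beta)=\mathbb E_\alpha|\nabla\log(\alpha/\beta)|^2 .$$
The measure $\beta$ satisfies the log-Sobolev inequality $\mathrm{LSI}(A)$ if $\mathrm{KL}(\alpha\|\beta)\le\frac A2I(\alpha\|\beta)$ for all $\alpha$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**The robust denoising game.** Fix $\lambda\in(0,1/4]$. An adversary is a law $\pi$ of $(X,Y)$ with $X$-marginal $\mu$ and $\mathrm{KL}(\pi\|q)<\infty$. It may change the noise, but not the data. The payoff is
$$F(D,\pi)=\frac{\lambda}{2\sigma^2}\,\mathbb E_\pi|D(Y)-X|^2-\mathrm{KL}(\pi\|q). \tag{1}$$
This is the objective in Lemma 1 of Wang et al. (2025) with two changes. We use a penalty in place of a constraint. We also put the adversary in the first argument of the KL divergence, as Talagrand's inequality requires.

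By the Gibbs variational principle, the robust loss is an average over data points:
$$\mathcal L(D)=\sup_\pi F(D,\pi)=\mathbb E_X\log\mathbb E_Z\exp\Big(\frac{\lambda}{2\sigma^2}|D(X+\sigma Z)-X|^2\Big).$$
Put $\mathcal G(\pi)=\inf_DF(D,\pi)$. We call $(D,\pi)$ a **$\delta$-equilibrium** if
$$\mathcal L(D)-\mathcal G(\pi)\le\delta d .$$
The payoff is convex in $D$ and concave in $\pi$. So if the average regrets of the two players sum to at most $\delta d$, their averaged iterates form a $\delta$-equilibrium (Freund and Schapire, 1999). The definition does not involve running a sampler.

## 4 Sampling with Distributionally Robust Denoisers

We first show what goes wrong with the ordinary loss. We then solve the game and use its solution to analyze the chain
$$Y_{k+1}=Y_k+h\big(D(Y_k)-Y_k\big)+\sigma\sqrt{2h}\,\xi_k, \tag{2}$$
where the $\xi_k$ are independent standard Gaussians. All results of this section are proved in Appendix B.

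### 4.1 Why Is a Small Ordinary Loss Not Enough?

**Proposition 1.** *Suppose $\operatorname{Var}X\le M\sigma^2d$ with $M\ge1$. There is a denoiser with*
$$\mathbb E_q|D(Y)-X|^2-\inf_{D'}\mathbb E_q|D'(Y)-X|^2\le6M\sigma^2\sqrt d$$
*for which (2), from any starting point, satisfies $\operatorname{Var}Y_k\ge2h^7\sigma^2d^{3/2}$ for all $k\ge4$.*

For fixed $h$ and $M$, the excess loss per coordinate tends to zero, while the generated variance per coordinate diverges. The ordinary loss charges almost nothing for a single very unstable direction.

### 4.2 The Equilibrium and Its Neighborhood

**Theorem 1.** *The game (1) has a unique saddle point $(D_\star,\pi_\star)$ with $D_\star$ continuous. The map $D_\star$ is the gradient of a smooth convex function and is $1/\lambda$-Lipschitz. The $Y$-marginal $\nu_\star$ of $\pi_\star$ has finite variance, and*
$$D_\star(y)=\mathbb E_{\pi_\star}[X\mid Y=y]=y+\sigma^2\nabla\log\nu_\star(y).$$

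Thus Tweedie's formula holds at equilibrium, although the adversary's noise need not be Gaussian. With $D=D_\star$, the chain (2) discretizes a diffusion that preserves $\nu_\star$.

The next result carries training accuracy over to other input distributions. These may be almost singular with respect to the training inputs.

**Proposition 2.** *Let $(D,\pi)$ be a $\delta$-equilibrium and let $\nu$ be the $Y$-marginal of $\pi$. For every probability measure $\rho$,*
$$\mathbb E_\rho|D-D_\star|^2\le\frac{\sigma^2}{\lambda}\Big(32\,\delta d+4\,\mathrm{KL}(\rho\|\nu_\star)\Big)+\frac{14}{\lambda^2}\,\mathsf W_2^2(\rho,\nu).$$

The bound is linear in $\mathrm{KL}$ and in $\mathsf W_2^2$. Conversely, the growth of these two quantities along the chain is controlled by the squared denoiser error. We can therefore close the estimates by Gronwall's inequality, provided that the chain starts from $\nu$.

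### 4.3 Anchored Sampling

> **Algorithm 1: Anchored sampling**
>
> **Input:** a trained pair $(D,\pi)$, step size $h$, length $N$, number of anchors $n$.
>
> **Once:** draw $n$ fresh independent pairs from $\pi$ and store their noisy parts $y^1,\dots,y^n$.
>
> **For each sample:**
> 1. Choose $Y_0$ uniformly among the anchors $y^1,\dots,y^n$.
> 2. Choose $k$ uniformly in $\{N,\dots,2N-1\}$.
> 3. Run (2) for $k$ steps and return $Y_k$.

**Theorem 2 (error on the sampler's own iterates).** *Let $\mu$ have finite variance, let $(D,\pi)$ be a $\delta$-equilibrium with $\delta\le\lambda^2$, and let $h\le\lambda$. If $Y_0\sim\nu$, then for every $k$,*
$$\mathbb E|D(Y_k)-D_\star(Y_k)|^2\le C\lambda^{-2}e^{Ckh/\lambda}(\delta+h)\,\sigma^2d,$$
$$\mathsf W_2\big(\operatorname{law}(Y_k),\mu_{\sigma^2}\big)\le\Big(4\sqrt\lambda+Ce^{Ckh/\lambda}\sqrt{\delta+h}\Big)\sigma\sqrt d .$$

**Remark 1.** Exponential growth in the time $kh$ can occur. Take $\sigma=1$ and $X=0$, and let $D(y)=(ay_1+\sqrt{\beta d})e_1$ with $a=(2\lambda)^{-1/2}$. The pair $(D,q)$ has gap $\frac12\log2+\lambda\beta d$. The first coordinate of $Y_k$ has mean $\sqrt{\beta d}\,[(1+h(a-1))^k-1]/(a-1)$. So DRO does not prevent all amplification of errors. It bounds the rate of amplification independently of the dimension, the data and the network.

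Theorem 2 averages over the anchor, and a sampler that returned its anchor would satisfy it too. To show that new samples are generated, we must condition on the anchor. Let $K(y)$ be the output law of Algorithm 1 when $Y_0=y$. Define
$$\Delta_\theta(\sigma)=\frac{\sigma^2}{d}\Big(J(\mu_{\sigma^2})-J(\mu_{(1+\theta)\sigma^2})\Big)\ge0 .$$
This quantity is large only near noise levels where the optimal denoising error changes abruptly.

**Theorem 3 (the law generated from one anchor).** *There is an absolute constant $C_0$ with the following property. Suppose $\operatorname{Var}X\le M\sigma^2d$ with $M\ge1$. For $\theta\in(0,1/2]$, take*
$$\lambda=\theta^5,\qquad \delta,\,h\le(3M)^{-C_0\theta^{-7}},\qquad N=\big\lceil\theta^{-2}\log(3M)/h\big\rceil .$$
*For every $\delta$-equilibrium there is $t\in[\theta\sigma^2/2,\theta\sigma^2]$ such that*
$$\frac{\sigma^2}{d}\,\mathbb E_{y\sim\nu}\,I\big(K(y)_t\,\big\|\,\mu_{\sigma^2+t}\big)\le C\theta+\Delta_\theta(\sigma). \tag{3}$$
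*Moreover, for every $\mu$ and $s_0>0$, the average of $\Delta_\theta(\sigma)$ over $\sigma^2\in[s_0,2s_0]$ is at most $4\theta$.*

In words, after slight smoothing, the score of the generated law agrees with the data score on generated points. For a sampler that returned its anchor, the left side of (3) would be of order at least $1/\theta$ for small $\theta$.

When each mode of the data is well connected, this local statement becomes a global one.

**Corollary 1 (multimodal data).** *Let $\mu$ be a mixture of $m$ measures, each satisfying $\mathrm{LSI}(1)$ and having mean of norm at most $R\sqrt d$, where $R\ge1$. Let $\varepsilon\in(0,1/2]$. There are parameters $s_0,\lambda,\delta,h,N$ depending only on $\varepsilon$ and $R$, with*
$$N,\ 1/\delta\le(R/\varepsilon)^{C\varepsilon^{-28}},$$
*such that the following holds for at least half of all $\sigma^2\in[s_0,2s_0]$. For every $\delta$-equilibrium,*
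$$\mathbb E_{y^1,\dots,y^n}\,\mathsf W_2^2\Big(\frac1n\sum_{i=1}^nK(y^i),\ \mu\Big)\le\Big(\varepsilon^2+9R^2\sqrt{\frac{m-1}{n}}\Big)d .$$

No separation of the components and no lower bound on their weights is needed. For $m=1$, a single stored vector suffices to generate the whole distribution.

## 5 Robustness under Reverse Diffusion and Consistency Models

One might hope to drop the anchor and use robust denoisers in the usual reverse process. Let $\sigma_0>\dots>\sigma_N>0$, and let $D_{\star,k}$ be the equilibrium denoiser at level $\sigma_k$. Consider
$$Y_0=\sigma_0\xi_0,\qquad Y_{k+1}=Y_k+h_k\big(D_{\star,k}(Y_k)-Y_k\big)+c_k\xi_{k+1}, \tag{4}$$
where $0\le h_k\le2\log(\sigma_k/\sigma_{k+1})$ and $c_k^2\le\sigma_k^2-\sigma_{k+1}^2$. This includes DDPM and DDIM.

For a group $\mathcal C$ of sign vectors, call a map $G$ *equivariant* if $G(c\circ z)=c\circ G(z)$ for all $c\in\mathcal C$, where $\circ$ is the coordinatewise product. If $\mu$ is invariant under $\mathcal C$, then its probability flow map is equivariant. This is the map that a consistency model learns (Song et al., 2023).

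**Theorem 4.** *For infinitely many $d$, there are a centered measure $\mu$ on $\mathbb R^d$ satisfying $\mathrm{LSI}(1)$ and a group $\mathcal C$ of sign vectors preserving $\mu$ such that the following hold.*

*(i) Every sampler (4), with any number of steps, satisfies*
$$\mathsf W_2(\operatorname{law}(Y_N),\mu)\ge\frac{\sqrt d}{60}-C\sigma_0(\sigma_0/\sigma_N)^{2/\lambda}.$$

*(ii) There is an absolute constant $\eta$ such that, for every equivariant teacher $G:\mathbb R^d\to\mathbb R^d$ with $\mathsf W_2(\operatorname{law}(G(Z)),\mu)\le\sqrt d/120$ and every Borel student $f$,*
$$\mathbb E\sup_{|v|\le\eta}|f(Z+v)-G(Z)|^2\ge cd .$$

The proof is in Appendix C. For comparison, the exact non-robust reverse process, from the same start and with $\sigma_N\le1$, has error at most $(\sqrt2/\sigma_0+\sigma_N)\sqrt d$. This follows from $\mathrm{KL}(\mathcal N(0,\sigma_0^2I)\|\mu_{\sigma_0^2})\le d/(2\sigma_0^2)$, data processing and fact (F1) below.

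So for a wide fixed noise range and large $d$, any fixed $\lambda>0$ turns an accurate reverse process into an inaccurate one. Corollary 1 applies to the same data with one anchor. The anchor breaks the symmetry that causes the failure.

## 6 Conclusion

A small duality gap per coordinate in the KL-robust denoising game controls exposure bias for the anchored chain, for arbitrary networks and arbitrary data of finite variance. A small ordinary loss does not do so for this chain, and robust denoisers do not do so for reverse diffusion.

The results have three main limits. They concern the population game, with anchors drawn independently of the trained network. They cover the KL adversary and not its norm-ball surrogate. Finally, the constants are dimension-free but far too large to guide practice. Whether another robust objective gives polynomial dependence on $1/\varepsilon$ remains open.

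## References

- Ambrosio, Gigli, Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed.
- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*.
- Balasubramanian, Chewi, Erdogdu, Salim, Zhang (2022). Towards a theory of non-log-concave sampling. COLT.
- Benton, De Bortoli, Doucet, Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
- Chatterjee (2023). Spin glass phase at zero temperature in the Edwards–Anderson model. Preprint.
- Chen, Chewi, Li, Li, Salim, Zhang (2023). Sampling is as easy as learning the score. ICLR.
- Freund, Schapire (1999). Adaptive game playing using multiplicative weights. *Games Econ. Behav.*
- Gallager (1963). *Low-Density Parity-Check Codes*.
- Gao, Nguyen, Zhu (2025). Wasserstein convergence guarantees for a general class of score-based generative models. *JMLR*.
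- Giapitzakis, Moitra, Risteski, Rohatgi (2026). Error accumulation in reverse diffusion with an imperfect score. arXiv:2611.23617.
- Gribonval (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.*
- Ho, Jain, Abbeel (2020). Denoising diffusion probabilistic models. NeurIPS.
- Koehler, Lee, Vuong (2025). Efficiently learning and sampling multimodal distributions with data-based initialization. COLT.
- Koehler, Vuong (2024). Sampling multimodal distributions with the vanilla score. ICLR.
- Kwon, Fan, Lee (2022). Score-based generative modeling secretly minimizes the Wasserstein distance. NeurIPS.
- Lehec (2013). Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*
- Levy, Nikoukhah (2004). Robust least-squares estimation with a relative entropy constraint. *IEEE Trans. Inf. Theory*.
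- Li, van der Schaar (2024). On error propagation of diffusion models. ICLR.
- Merhav (2011). On optimum strategies for minimizing the exponential moments of a loss function. *Commun. Inf. Syst.*
- Moreau (1965). Proximité et dualité dans un espace hilbertien. *Bull. SMF*.
- Niles-Weed (2026). Reweighted information inequalities. Preprint.
- Ning, Sangineto, Porrello, Calderara, Cucchiara (2023). Input perturbation reduces exposure bias in diffusion models. ICML.
- Otto, Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Polyanskiy, Wu (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*.
- Saremi, Hyvärinen (2019). Neural empirical Bayes. *JMLR*.
- Song, Dhariwal, Chen, Sutskever (2023). Consistency models. ICML.
- Song, Sohl-Dickstein, Kingma, Kumar, Ermon, Poole (2021). Score-based generative modeling through stochastic differential equations. ICLR.
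- Wang, Yi, Xue, Li, Liu, Qin, Ma (2025). Improved diffusion-based generative model with better adversarial robustness. ICLR; arXiv:2502.17099.
- Whittle (1990). *Risk-Sensitive Optimal Control*.
- Yang, Wibisono (2022). Convergence of the inexact Langevin algorithm and score-based generative models in KL divergence. Preprint.
- Zhou (2026). Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

## A Standard Facts

All measures here have finite variance, and $\mathcal H$ denotes differential entropy.

**(F1)** (Otto and Villani, 2000; Bakry et al., 2014.) If $\beta$ satisfies $\mathrm{LSI}(A)$, then
$$\mathsf W_2^2(\alpha,\beta)\le2A\,\mathrm{KL}(\alpha\|\beta)\le A^2I(\alpha\|\beta).$$
Also, $\beta$ has variance at most $Ad$, and $\beta_t$ satisfies $\mathrm{LSI}(A+t)$. An $\ell$-Lipschitz image of a standard Gaussian satisfies $\mathrm{LSI}(\ell^2)$.

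**(F2)** The function $t\mapsto J(\alpha_t)$ is nonincreasing on $[0,\infty)$ and is at most $d/t$. For $t>0$,
$$\frac{d}{dt}\mathcal H(\alpha_t)=\frac12J(\alpha_t),\qquad\frac d{dt}\mathrm{KL}(\alpha_t\|\beta_t)=-\frac12I(\alpha_t\|\beta_t),\qquad\mathrm{KL}(\alpha_t\|\beta_t)\le\frac{\mathsf W_2^2(\alpha,\beta)}{2t}.$$
The HWI inequality $\mathcal H(\beta)-\mathcal H(\alpha)\le\sqrt{J(\alpha)}\,\mathsf W_2(\alpha,\beta)$ gives
$$|\mathcal H(\alpha_t)-\mathcal H(\beta_t)|\le\sqrt{d/t}\;\mathsf W_2(\alpha,\beta);$$
compare Polyanskiy and Wu (2016). Stam's inequality states that $\mathcal E(\alpha)J(\alpha)\ge d$, where $\mathcal E(\alpha)=e^{2\mathcal H(\alpha)/d}/(2\pi e)$.

**(F3)** (Ambrosio et al., 2008, Chapter 11.) Suppose $s=\nabla\log\beta$ is smooth and Lipschitz. Let $P_t$ be the kernel of $dV_t=s(V_t)\,dt+\sqrt2\,dB_t$. If $\mathrm{KL}(\alpha\|\beta)<\infty$, then
$$\mathrm{KL}(\alpha P_t\|\beta)+\int_0^tI(\alpha P_u\|\beta)\,du=\mathrm{KL}(\alpha\|\beta),\qquad\mathsf W_2^2(\alpha,\alpha P_t)\le t\,\mathrm{KL}(\alpha\|\beta).$$
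For any initial law and $t>0$, $\frac d{dt}\mathcal H(\alpha P_t)=J(\alpha P_t)+\mathbb E_{\alpha P_t}\operatorname{div}s$.

**(F4)** (Girsanov's theorem; see Lehec, 2013.) In the setting of (F3), let $d\bar Y_t=(s(\bar Y_t)+b_t)\,dt+\sqrt2\,dB_t$, with $b$ adapted and $\bar Y_0\sim\alpha$. Then
$$\mathrm{KL}(\operatorname{law}(\bar Y_t)\|\beta)\le\mathrm{KL}(\alpha\|\beta)+\frac14\int_0^t\|b_u\|^2du .$$

## B Proofs in Section 4

By scaling, we take $\sigma=1$ except where the noise level varies. We write $L=1/\lambda$, and $\varphi$ for the standard Gaussian density.

### B.1 Proof of Proposition 1

Translate so that $\mathbb EX=0$, and choose a unit vector $v$ with $\mathbb E\langle v,X\rangle^2\le M$. Let $D$ agree with the posterior mean in the directions orthogonal to $v$, and set $\langle v,D(y)\rangle=(1+d^{1/4})\langle v,y\rangle$. Its excess loss is at most
$$\mathbb E\langle v,D(Y)-X\rangle^2\le2+2\sqrt d\,(M+1)\le6M\sqrt d .$$
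Along $v$, each step of (2) multiplies by $1+hd^{1/4}$ and adds independent noise of variance $2h$. Hence $\operatorname{Var}Y_k\ge2h(1+hd^{1/4})^{2(k-1)}\ge2h^7d^{3/2}$ for $k\ge4$. ∎

### B.2 Proof of Theorem 1

**Existence.** The functional $\mathcal L$ is convex on $L^2(\mu_1;\mathbb R^d)$ and is lower semicontinuous by Fatou's lemma. It is coercive because $\mathcal L(D)\ge\frac\lambda2\mathbb E_q|D(Y)-X|^2$. It is finite at the identity map, since $\lambda<1$. So it has a minimizer $D_\star$, with value $\mathcal L_\star$.

Put $\mathcal Z_D(x)=\int\varphi(y-x)e^{\lambda|D(y)-x|^2/2}dy\ge1$ and $\mathcal Z=\mathcal Z_{D_\star}$. Define
$$\frac{d\pi_\star}{dq}(x,y)=\frac{e^{\lambda|D_\star(y)-x|^2/2}}{\mathcal Z(x)} .$$
This law has $X$-marginal $\mu$.

**Structure.** The function
$$\Phi(u)=\log\int e^{\langle u,x\rangle-(1-\lambda)|x|^2/2}\,\frac{\mu(dx)}{\mathcal Z(x)}$$
is finite, smooth and convex. Expanding the squares gives
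$$Q(y,a):=\int\varphi(y-x)e^{\lambda|a-x|^2/2}\frac{\mu(dx)}{\mathcal Z(x)}=\varphi(y)\exp\Big(\frac\lambda2|a|^2+\Phi(y-\lambda a)\Big).$$
Let $D'(y)$ be the unique minimizer of $Q(y,\cdot)$. Since $\log t\le t-1$,
$$0\le\mathcal L(D')-\mathcal L_\star\le\mathbb E_\mu\frac{\mathcal Z_{D'}}{\mathcal Z}-1=\int\big[Q(y,D'(y))-Q(y,D_\star(y))\big]dy .$$
The integrand is nonpositive, so $D_\star=D'$ almost everywhere. We use this version of $D_\star$.

Consider the Moreau envelope $\Psi(y)=\min_u\{\Phi(u)+|y-u|^2/(2\lambda)\}$. Its minimizer is $u(y)=y-\lambda D_\star(y)=(I+\lambda\nabla\Phi)^{-1}(y)$, which is smooth and 1-Lipschitz. Moreover,
$$D_\star(y)=\nabla\Psi(y)=\nabla\Phi(u(y)),\qquad0\preceq\nabla^2\Psi\preceq LI .$$
We have $\nu_\star(y)=Q(y,D_\star(y))=\varphi(y)e^{\Psi(y)}$, so $\nabla\log\nu_\star(y)=D_\star(y)-y$. The conditional law of $X$ is
$$\pi_\star^y(dx)=e^{\langle u(y),x\rangle-\Phi(u(y))-(1-\lambda)|x|^2/2}\,\frac{\mu(dx)}{\mathcal Z(x)}, \tag{5}$$
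and its mean is $\nabla\Phi(u(y))=D_\star(y)$. Finally,
$$\nu_\star(y)\le Q(y,y)\le(2\pi)^{-d/2}\int e^{-(1-\lambda)|y-x|^2/2}\mu(dx),$$
so $\nu_\star$ has finite variance.

**Saddle property.** Let $\pi'$ have $X$-marginal $\mu$ and finite variance. By (F1), applied conditionally on $X$, this includes every adversary. Then $\log(d\pi_\star/dq)$ is $\pi'$-integrable. Hence $\mathrm{KL}(\pi'\|q)$ and $\mathrm{KL}(\pi'\|\pi_\star)$ are finite together, and
$$F(D_\star,\pi')=\mathcal L_\star-\mathrm{KL}(\pi'\|\pi_\star). \tag{6}$$
Since $D_\star$ is the conditional mean under $\pi_\star$, we also have $F(D,\pi_\star)=\mathcal L_\star+\frac\lambda2\mathbb E_{\nu_\star}|D-D_\star|^2$. These two identities give the saddle property and uniqueness. ∎

### B.3 Proof of Proposition 2

Let $(X,Y)\sim\pi$. Write $\pi^y$ for the conditional law of $X$ and $\bar D(y)$ for its mean. By (6) and orthogonality,
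$$\mathcal L(D)-\mathcal G(\pi)=\big[\mathcal L(D)-\mathcal L_\star\big]+\mathrm{KL}(\pi\|\pi_\star)+\frac\lambda2\|\bar D(Y)-D_\star(Y)\|^2 . \tag{7}$$
The three terms are nonnegative, so each is at most $\delta d$.

Assume that the claimed bound is finite, and put $w=\mathsf W_2(\rho,\nu)$. Choose $Y'\sim\rho$ with $\|Y-Y'\|=w$, conditionally independent of $X$ given $Y$. Let $\pi'$ be the law of $(X,Y')$. Put
$$e=D(Y')-D_\star(Y'),\qquad g=D_\star(Y')-\bar D(Y).$$
By (7) and the Lipschitz bound on $D_\star$, we have $\|g\|^2\le2L^2w^2+4L\delta d$.

We first bound the cost of $\pi'$ to the adversary. Write $u=u(Y)$ and $u'=u(Y')$. By (5),
$$\mathrm{KL}(\pi^Y\|\pi_\star^{Y'})-\mathrm{KL}(\pi^Y\|\pi_\star^Y)=\langle u-u',\bar D(Y)\rangle+\Phi(u')-\Phi(u)\le\langle u'-u,g\rangle .$$
The inequality uses convexity of $\Phi$ and $\nabla\Phi(u')=D_\star(Y')$. Now use $|u-u'|\le|Y-Y'|$, the chain rule and convexity of KL. This gives
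$$\mathrm{KL}(\pi'\|\pi_\star)\le\mathrm{KL}(\rho\|\nu_\star)+\mathbb E\,\mathrm{KL}(\pi^Y\|\pi_\star^{Y'})\le\mathrm{KL}(\rho\|\nu_\star)+\delta d+w\|g\|. \tag{8}$$

Thus $\pi'$ is an adversary, and $F(D,\pi')\le\mathcal L(D)\le\mathcal L_\star+\delta d$. In particular $\|e\|<\infty$. Subtract (6) and use $\mathbb E[X\mid Y,Y']=\bar D(Y)$ to obtain
$$\frac\lambda2\,\mathbb E\big[|e|^2+2\langle e,g\rangle\big]\le\delta d+\mathrm{KL}(\pi'\|\pi_\star).$$
We have $|e|^2+2\langle e,g\rangle\ge\frac12|e|^2-2|g|^2$ and $4Lw\|g\|\le2L^2w^2+2\|g\|^2$. Together with (8), these yield
$$\|e\|^2\le8L\delta d+4L\,\mathrm{KL}(\rho\|\nu_\star)+2L^2w^2+6\|g\|^2 .$$
Inserting the bound on $\|g\|^2$ completes the proof. ∎

### B.4 Proof of Theorem 2

From now on, $s(y)=D_\star(y)-y=\nabla\log\nu_\star(y)$. This field is $L$-Lipschitz and has $\operatorname{div}s\ge-d$. Let $P_t$ be its Langevin kernel.

**Lemma 1.** *For a $\delta$-equilibrium with $\delta\le\lambda^2$,*
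$$\mathsf W_2(\nu,\mu_1)\le4\sqrt{\lambda d},\qquad\mathbb E_\nu|s|^2\le J(\mu_1)+C\sqrt\lambda\,d .$$

*Proof.* Define $r\ge0$ by $\mathrm{KL}(\pi\|q)=r^2d/2$. Applying (F1) conditionally on $X$ gives $\mathsf W_2(\nu,\mu_1)\le r\sqrt d$ and $\mathbb E_\pi|Y-X|^2\le(1+r)^2d$.

Let $m_\pi$ and $m_q$ be the least mean squared errors for predicting $X$ from $Y$ under $\pi$ and $q$. By Tweedie's formula, $m_q=d-J(\mu_1)$. Since $\mathcal L(D)\ge F(D,q)$,
$$\frac\lambda2m_\pi-\frac{r^2d}2=\mathcal G(\pi)\ge\frac\lambda2m_q-\delta d . \tag{9}$$
Using $m_\pi\le(1+r)^2d$, we get $r\le\sqrt\lambda(1+r)+\sqrt{2\delta}$. Hence $r\le4\sqrt\lambda$.

Inequality (9) also gives $m_\pi\ge m_q-2\lambda d$. By orthogonality,
$$\|\bar D(Y)-Y\|^2=\mathbb E_\pi|X-Y|^2-m_\pi\le J(\mu_1)+C\sqrt\lambda\,d .$$
Finally, $\|\bar D(Y)-D_\star(Y)\|^2\le2\lambda d$ by (7), and $J(\mu_1)\le d$. The triangle inequality gives the second claim. ∎

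*Proof of Theorem 2.* Realize the noises $\xi_k$ as increments of a Brownian motion $B$. For $t\in[kh,(k+1)h)$, set
$$\bar Y_t=Y_k+(t-kh)(D(Y_k)-Y_k)+\sqrt2(B_t-B_{kh}),\qquad b_t=D(Y_k)-Y_k-s(\bar Y_t).$$
Let $V$ be the exact Langevin process with $V_0=Y_0$ and the same $B$. Put
$$a(t)=\int_0^t\|b_u\|^2du,\qquad w(t)=\|\bar Y_t-V_t\|,\qquad\rho^k=\operatorname{law}(Y_k).$$
By (7), $\mathrm{KL}(\nu\|\nu_\star)\le\delta d$. So (F4) and (F3) give
$$\mathrm{KL}(\rho^k\|\nu_\star)\le\delta d+\tfrac14a(kh),\qquad\mathsf W_2(\rho^k,\nu)\le w(kh)+\sqrt{kh\,\delta d}.$$

Fix a horizon $\tau$. For $t\le\tau$, define
$$S(t)=\zeta+\sup_{u\le t}\big[a(u)+Lw(u)^2\big],\qquad\zeta=L(1+\tau)(\delta+h)d .$$
Write $e_k=D(Y_k)-D_\star(Y_k)$. For $kh\le\tau$, Proposition 2 now gives
$$\|e_k\|^2+L^2\,\mathsf W_2^2(\rho^k,\nu)\le CL\,S(kh). \tag{10}$$
By Lemma 1, $\|D(Y_k)-Y_k\|\le\|e_k\|+L\,\mathsf W_2(\rho^k,\nu)+C\sqrt d$. Since $hL\le1$, it follows that during step $k$,
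$$L\|\bar Y_t-Y_k\|\le\|e_k\|+L\,\mathsf W_2(\rho^k,\nu)+CL\sqrt{hd}\le C\sqrt{L\,S(kh)}. \tag{11}$$
As $|b_t|\le|e_k|+L|\bar Y_t-Y_k|$, we conclude that $\|b_t\|^2\le CL\,S(kh)$.

The Brownian terms cancel in $\bar Y-V$, so
$$\frac d{dt}|\bar Y_t-V_t|^2\le3L|\bar Y_t-V_t|^2+|b_t|^2/L .$$
Induction over the steps shows that $S$ is finite. The same bounds give $S(t)\le\zeta+CL\int_0^tS(u)\,du$. By Gronwall's inequality, after absorbing the factor $1+\tau$,
$$S(\tau)\le L(\delta+h)d\,e^{CL\tau}.$$
Take $\tau=kh$. Both claims follow from (10) and Lemma 1. ∎

Combining the bound on $S$ with (11) also gives, for every $\tau$,
$$\|Y_{\lfloor\tau/h\rfloor}-V_\tau\|^2\le Ce^{CL\tau}(\delta+h)d . \tag{12}$$

### B.5 Proof of Theorem 3

Put $T=Nh$, so that $1\le\theta^{-2}\log(3M)\le T\le2\theta^{-2}\log(3M)$. Let $\tau$ be uniform on $[T,2T)$ and independent of everything else. Set $U=(Y_0,\tau)$.

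Let $\rho^U$ be the conditional law of $Y_{\lfloor\tau/h\rfloor}$ given $U$, and put $\bar\rho=\mathbb E\rho^U$ and $\tilde\rho^U=P_\tau(Y_0,\cdot)$. We have $e^{CL\tau}\le(3M)^{4C\theta^{-7}}$. So for $C_0$ large enough, (12) and Theorem 2 give
$$\mathbb E\,\mathsf W_2^2(\rho^U,\tilde\rho^U)\le\lambda d,\qquad\mathsf W_2^2(\bar\rho,\mu_1)\le C\lambda d . \tag{13}$$
We may also assume $2L^2T\delta\le\theta^2$.

**Step 1: the exact process becomes locally stationary.** Since $\operatorname{div}s\ge-d$, (F3) and Stam's inequality show that $E(t)=\mathcal E(P_t(y,\cdot))$ satisfies $E'\ge2-2E$ for $t>0$. Therefore $E(1)\ge1-e^{-2}$ for every $y$.

By Lemma 1 and (F3), the law $\nu P_1$ has variance at most $CMd$. Gaussians maximize entropy for a given variance, so $\mathcal E(\nu P_1)\le CM$. Hence
$$\mathbb E\,\mathrm{KL}(P_1(Y_0,\cdot)\|\nu_\star)=\mathcal H(\nu P_1)-\mathbb E\,\mathcal H(P_1(Y_0,\cdot))+\mathrm{KL}(\nu P_1\|\nu_\star)\le Cd\log(3M).$$
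Apply (F3) from time 1 and average over $\tau$. This gives $\mathbb E\,I(\tilde\rho^U\|\nu_\star)\le C\theta^2d$.

**Step 2: its Fisher information is almost at most that of the smoothed data.** By (F3) and the Lipschitz bound on $s$,
$$\|s(V_\tau)\|\le\|s(Y_0)\|+L\sqrt{2T\delta d}\le\|s(Y_0)\|+\theta\sqrt d .$$
Write $\nabla\log\tilde\rho^U=\nabla\log(\tilde\rho^U/\nu_\star)+s$. Minkowski's inequality, Step 1 and Lemma 1 give
$$\mathbb E\,J(\tilde\rho^U)\le J(\mu_1)+C\theta d . \tag{14}$$

**Step 3: comparison with the data score.** The score of the mixture $\bar\rho_t$ at a point is the conditional mean of the score of $\rho^U_t$ given that point. Using orthogonality twice,
$$\mathbb E\,I(\rho_t^U\|\mu_{1+t})=\mathbb E\,J(\rho^U_t)-J(\bar\rho_t)+I(\bar\rho_t\|\mu_{1+t}). \tag{15}$$
Let $\operatorname{av}$ denote the average over $t\in[\theta/2,\theta]$. By (F2), $\operatorname{av}J(\alpha_t)=\frac4\theta[\mathcal H(\alpha_\theta)-\mathcal H(\alpha_{\theta/2})]$, and so
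$$|\operatorname{av}J(\alpha_t)-\operatorname{av}J(\beta_t)|\le10\,\theta^{-3/2}\sqrt d\;\mathsf W_2(\alpha,\beta).$$
Recall that $\sqrt\lambda=\theta^{5/2}$. From (13), (14) and (F2) we obtain
$$\begin{aligned}
\operatorname{av}\mathbb E\,J(\rho_t^U)&\le\mathbb E\,J(\tilde\rho^U)+C\theta d\le J(\mu_1)+C\theta d,\\
\operatorname{av}J(\bar\rho_t)&\ge J(\mu_{1+\theta})-C\theta d,\\
\operatorname{av}I(\bar\rho_t\|\mu_{1+t})&\le\tfrac4\theta\,\mathrm{KL}(\bar\rho_{\theta/2}\|\mu_{1+\theta/2})\le4\theta^{-2}\,\mathsf W_2^2(\bar\rho,\mu_1)\le C\theta d .
\end{aligned}$$
Thus (15) is at most $(C\theta+\Delta_\theta(1))d$ for some $t\in[\theta/2,\theta]$. Since $K(Y_0)=\mathbb E[\rho^U\mid Y_0]$ and $I(\cdot\|\mu_{1+t})$ is convex, (3) follows.

**Step 4: the average of $\Delta_\theta$.** Put $j(v)=J(\mu_v)$, which is nonincreasing and at most $d/v$. Then
$$\int_{s_0}^{2s_0}\big[j(v)-j((1+\theta)v)\big]dv\le\int_{s_0}^{2s_0}\big[j(v)-j(v+2\theta s_0)\big]dv\le\int_{s_0}^{s_0+2\theta s_0}j(v)\,dv\le2\theta d .$$
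Since $\sigma^2\le2s_0$, the average of $\Delta_\theta$ is at most $4\theta$. ∎

### B.6 Proof of Corollary 1

Write $\mu=\sum_jp_j\mu^j$. Take $s_0=c\varepsilon^2$ with $c$ small, $\theta=s_0^2$ and $M=2R^2/s_0$. By (F1), $\operatorname{Var}X\le2R^2d\le M\sigma^2d$ for $\sigma^2\ge s_0$. Choose the other parameters as in Theorem 3, with $\delta$ and $h$ equal to their upper bound. They satisfy the stated size bounds.

By Markov's inequality, $\Delta_\theta(\sigma)\le8\theta$ for at least half of all $\sigma^2\in[s_0,2s_0]$. Fix such a level, take $t$ from Theorem 3, and put $v=\sigma^2+t\le3s_0\le1$. Then
$$\mathbb E_{y\sim\nu}I(K(y)_t\|\mu_v)\le Cs_0d .$$

Fix $y$ and let $f=dK(y)_t/d\mu_v$. Define
$$w_j(y)=p_j\int f\,d\mu_v^j,\qquad\alpha^j=\frac{f\mu^j_v}{\int f\,d\mu_v^j}.$$
Then $K(y)_t=\sum_jw_j\alpha^j$, and
$$\sum_jw_jI(\alpha^j\|\mu^j_v)=\sum_jp_j\int\frac{|\nabla f|^2}{f}\,d\mu^j_v=I(K(y)_t\|\mu_v).$$
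For a weight vector $w$, write $\mu[w]=\sum_jw_j\mu^j$. Each $\mu_v^j$ satisfies $\mathrm{LSI}(2)$. Apply (F1) and convexity of $\mathsf W_2^2$, and then remove the Gaussian smoothing at a cost of $C\sqrt{s_0d}$ in $\mathsf W_2$. We get
$$\mathbb E_{y\sim\nu}\mathsf W_2^2\big(K(y),\mu[w(y)]\big)\le Cs_0d .$$

Let $\hat w=\frac1n\sum_iw(y^i)$ and $\bar w=\mathbb E\,w(y)$. By convexity and the second bound in (13), rescaled to level $\sigma$,
$$\mathbb E\,\mathsf W_2^2\Big(\frac1n\sum_iK(y^i),\mu[\hat w]\Big)\le Cs_0d,\qquad\mathsf W_2^2(\mu[\bar w],\mu)\le Cs_0d .$$
An independent coupling gives $\mathsf W_2^2(\mu^i,\mu^j)\le6R^2d$. Therefore
$$\mathbb E\,\mathsf W_2^2(\mu[\hat w],\mu[\bar w])\le3R^2d\sum_j\sqrt{\frac{\bar w_j(1-\bar w_j)}n}\le3R^2d\sqrt{\frac{m-1}n}.$$
The triangle inequality proves the claim when $c$ is small enough. ∎

## C Proofs in Section 5

We use sign symmetries to force high Hermite degree, an idea used by Chatterjee (2023) for spin glass ground states.

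**The distribution.** Gallager (1963) proved the following. There is $\kappa>0$ such that, for all large $d$ divisible by 72, some matrix $A\in\mathbb F_2^{(d/24)\times d}$ has 3 ones in each column, 72 ones in each row, and no nonzero kernel vector of weight below $\kappa d$. We take $d>2/\kappa$. Define
$$\chi_i(\omega)=\prod_{a:A_{ai}=1}\omega_a\quad(\omega\in[-1,1]^{d/24}),\qquad\mathcal C=\chi\big(\{\pm1\}^{d/24}\big).$$
Let $\mu^\circ$ be the law of $X=\chi(\omega)$, where the $\omega_a$ are independent standard Gaussians clipped to $[-1,1]$.

This law is centered and is invariant under the group $\mathcal C$. By multilinearity, it is supported in the convex hull of $\mathcal C$. Since $\mathbb E\omega_a^2=1-\sqrt{2/(\pi e)}>1/2$, we have $\|X\|^2\ge d/8$. The map from the Gaussians to $X$ is $\sqrt{3\cdot72}$-Lipschitz. So the law $\mu$ of $X/15$ satisfies $\mathrm{LSI}(1)$. We work with $\mu^\circ$ and rescale at the end.

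Let $z=(z_1,\dots,z_d)$ be a standard Gaussian vector with blocks $z_j\in\mathbb R^p$. A sign vector acts on $z$ by multiplying each block by the corresponding sign.

**Lemma 2.** *Let $G:(\mathbb R^p)^d\to\mathbb R^d$ be square integrable and equivariant. Then $G=P+H$, where $P$ and $H$ use disjoint sets of Hermite polynomials in each coordinate, all those in $H$ have degree at least $\kappa d/2$, and*
$$\|H\|\ge\sqrt d/4-\mathsf W_2(\operatorname{law}(G(z)),\mu^\circ).$$

*Proof.* Let $\epsilon$ be uniform on $\{\pm1\}^d$, and put
$$G_{i,S}(z)=\mathbb E_\epsilon\Big[G_i(\epsilon\circ z)\prod_{j\in S}\epsilon_j\Big].$$
This is the part of the Hermite expansion of $G_i$ that has odd degree in exactly the blocks in $S$. Its terms have degree at least $|S|$.

Replace $\epsilon$ by $c\circ\epsilon$ with $c\in\mathcal C$. Equivariance shows that $G_{i,S}=0$ unless $\prod_{j\in S\triangle\{i\}}c_j=1$ for all $c\in\mathcal C$. This condition says that the indicator of $S\triangle\{i\}$ lies in $\ker A$. So either $S=\{i\}$ or $|S|\ge\kappa d-1\ge\kappa d/2$. Set $P_i=G_{i,\{i\}}$ and $H=G-P$.

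For every sign vector $\epsilon$, we have $P(\epsilon\circ z)=\epsilon\circ P(z)$. Hence, under any coupling of $X\sim\mu^\circ$ with $z$, the maximal inequality for Rademacher sums gives
$$\mathbb E\langle X,P(z)\rangle\le\mathbb E\max_{c\in\mathcal C}\langle c,\epsilon\circ P(z)\rangle\le\sqrt{2\log|\mathcal C|}\;\|P\| .$$
Completing the square,
$$\|X-P\|^2\ge\|X\|^2-2\log|\mathcal C|\ge\frac d8-\frac{d\log2}{12}\ge\frac d{16}.$$
Choose the coupling that is optimal for $X$ and $G(z)$, and apply the triangle inequality. ∎

**Proof of Theorem 4(i).** Suppose $G$ is equivariant and $\ell$-Lipschitz. The Hermite formula for Dirichlet energy gives
$$\frac{\kappa d}2\|H\|^2\le\sum_i\mathbb E|\nabla G_i|^2\le\ell^2d .$$
Applying this bound and Lemma 2 to $15G$, we find
$$\mathsf W_2(\operatorname{law}(G(z)),\mu)\ge\sqrt d/60-\ell\sqrt{2/\kappa}. \tag{16}$$

The game is invariant under $\mathcal C$, so each $D_{\star,k}$ is equivariant by uniqueness in Theorem 1. Let $z_j$ collect the $j$-th coordinates of $\xi_0,\dots,\xi_N$. Then $G:z\mapsto Y_N$ is equivariant. Step $k$ is $(1+h_k/\lambda)$-Lipschitz in $Y_k$. By Cauchy–Schwarz, we can take
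$$\ell=e^{\sum_kh_k/\lambda}\Big(\sigma_0^2+\sum_kc_k^2\Big)^{1/2}\le\sqrt2\,\sigma_0(\sigma_0/\sigma_N)^{2/\lambda}.$$
Substituting into (16) proves the claim. ∎

**Proof of Theorem 4(ii).** Multiply $G$ and $f$ by 15 and project both onto $[-1,1]^d$. Projection preserves equivariance. It increases neither the loss nor the distance to $\mu^\circ$. Lemma 2 with $p=1$ then gives $\|H\|\ge\sqrt d/8$.

Let $Z,Z'$ be standard Gaussian vectors with coordinatewise correlation $r=1-2/(\kappa d)$. Then $\mathbb E|Z-Z'|^2=4/\kappa$, and the Hermite expansion gives
$$\mathbb E|G(Z)-G(Z')|^2\ge2(1-r^{\kappa d/2})\|H\|^2\ge d/64 .$$
Take $\eta^2=2048/\kappa$. Since $|G(Z)-G(Z')|^2\le4d$, Markov's inequality shows that the event $|Z-Z'|>\eta$ contributes at most $d/128$ to this expectation. On the complementary event, use
$$|G(Z)-G(Z')|^2\le2|f(Z')-G(Z)|^2+2|f(Z')-G(Z')|^2 .$$
On that event, each of the two squared distances on the right has expectation at most the adversarial loss. So the loss is at least $d/512$. Undoing the scaling proves the claim. ∎
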